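\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\mH}{\mathbb H}\newcommand{\mU}{\mathbb U}\newcommand{\mY}{\mathbb Y}
\newcommand{\mW}{\mathbb W}\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}\newcommand{\cL}{\mathcal L}\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}\newcommand{\cR}{\mathcal R}\newcommand{\cK}{\mathcal K}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\be}{\begin{equation}}\newcommand{\ee}{\end{equation}}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

\title[Turnpike property without admissibility]{Turnpike property of linear quadratic control problems without admissibility}
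\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an exponential turnpike theorem for linear quadratic problems governed by system nodes. Neither the control operator nor the observation operator has to be admissible, and the transfer function may be unbounded on every right half-plane. We assume two Hautus-type inequalities, one for the system and one for its dual, and that some square integrable trajectory starts from the initial state. The estimates hold in $L^2$ on time windows, and pointwise in extrapolation norms. The supremum of the decay rates is the half-width of the strip on which the resolvent of the optimality system is bounded. The theorem of Nguyen and Tr\'elat for admissible control operators is a special case. For bounded observation operators, the two inequalities are equivalent to a turnpike estimate for moving targets that is uniform in a discount rate. If the observation is also coercive, they are equivalent to the turnpike estimate for the zero target. An example shows that, without admissibility, stabilizability and detectability no longer suffice.
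\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting and main results}

Let $\mH$, $\mU$, $\mY$ be complex Hilbert spaces (real spaces are treated by complexification), and set $\mW=\mU\times\mY$. In these spaces and their products, $\la\cdot,\cdot\ra$ is the scalar product, $|\cdot|$ is the norm, and $\|\cdot\|_I$ is the $L^2$ norm over a time interval $I$.

Let $A$ generate a strongly continuous semigroup on $\mH$, and let
$$
B\in\cL(\mU,\cD(A^*)'),\qquad \cC\in\cL(Z,\mY),\qquad Z=\{(x,u)\in\mH\times\mU:\ Ax+Bu\in\mH\},
$$
where $Z$ carries the graph norm. Such a triple $(A,B,\cC)$ is called a \emph{system node} \cite{Staffans}. Its observation operator is $C=\cC(\cdot,0)\in\cL(\cD(A),\mY)$, and its transfer function is $G(s)u=\cC((s-A)^{-1}Bu,u)$. We say that the observation is \emph{bounded} if $\cC(x,u)=Cx$ with $C\in\cL(\mH,\mY)$. Recall from \cite{TW} that $C$ is \emph{admissible} if $\int_0^1|Ce^{tA}\xi|^2dt\le c|\xi|^2$ on $\cD(A)$, and that $B$ is admissible if $B^*$ is admissible for $A^*$. We assume neither property.

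We study the control system
\be\label{CS}
x'=Ax+Bu,\qquad w=\cC(x,u),\qquad x(0)=x_0\in\mH .
\ee
For $u\in L^2((0,T);\mU)$, Duhamel's formula defines $x\in C([0,T];\cD(A^*)')$. The state may leave $\mH$, but $(\int_0^T\varphi x,\int_0^T\varphi u)\in Z$ for all $\varphi\in C_c^\infty((-\infty,T))$; see \eqref{reg}. Suppose that some $w\in L^2((0,T);\mY)$ satisfies $\int_0^T\varphi w=\cC(\int_0^T\varphi x,\int_0^T\varphi u)$ for all these $\varphi$. We then set $p=(u,w)$ and call $(x,p)$ a \emph{trajectory on $(0,T)$ starting from $x_0$}, with \emph{signal} $p$.

Given $z\in\mY$, we compare the dynamical problem
\be\label{OCP}
\inf\Big\{\int_0^T\big(|w-z|^2+|u|^2\big)dt:\ (x,(u,w))\text{ is a trajectory starting from }x_0\Big\}
\ee
with the stationary problem
\be\label{SP}
\inf\big\{|\cC(x,u)-z|^2+|u|^2:\ (x,u)\in Z,\ Ax+Bu=0\big\}.
\ee

The system and its dual are described by two closed subspaces of $\mH\times\mH\times\mW$:
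\begin{align}
\cG&=\big\{\big(x,Ax+Bu,(u,\cC(x,u))\big):\ (x,u)\in Z\big\},\notag\\
\cG_*&=\big\{(y,k,q):\ \la h,y\ra+\la p,q\ra=\la x,k\ra\ \text{ for all }(x,h,p)\in\cG\big\}.\label{dual}
\end{align}
Fix a large real $\beta$. The space $Z$ is spanned by the pairs $(x,0)$ with $x\in\cD(A)$ and the pairs $((\beta-A)^{-1}Bu,u)$. Testing with them, we see that $(y,k,q)\in\cG_*$ if and only if, for some $v\in\mY$,
$$
k=A^*y+C^*v,\quad q=(-\cC_*(y,v),v),\quad\text{where }\ \cC_*(y,v)=\big((\beta-A)^{-1}B\big)^*(\beta y-k)+G(\beta)^*v .
$$
Thus $(A^*,C^*,\cC_*)$ is again a system node, and its observation operator is $B^*$. For a bounded observation, $\cC_*(y,v)=B^*y$.

Our assumptions are that, for some $\kappa\ge1$ and all $s\in\mathbb C$ with $\Re s\ge0$,
\begin{align}
|x|&\le\kappa\Big(\frac{|sx-h|}{1+\Re s}+|p|\Big)\qquad\forall (x,h,p)\in\cG,\tag{$\mathbf H_1$}\label{H1}\\
|y|&\le\kappa\Big(\frac{|sy-k|}{1+\Re s}+|q|\Big)\qquad\forall (y,k,q)\in\cG_*.\tag{$\mathbf H_2$}\label{H2}
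\end{align}
For a bounded observation, they reduce to the simpler inequalities \eqref{Ros} and \eqref{Hautus} below.

Both the turnpike and the decay rate come from the following stationary system. Given $s\in\mathbb C$ and $(f,g,d)\in\mH\times\mH\times\mW$, find $(x,y,p)$ such that
\be\label{Ham}
(x,\ sx-f,\ p)\in\cG,\qquad (y,\ -sy-g,\ p-d)\in\cG_* .
\ee
If \eqref{Ham} has exactly one solution for all data, we write $(x,y,p)=\cR(s)(f,g,d)$. When $B$ and the observation are bounded, this amounts to inverting $s-\left(\begin{smallmatrix}A&-BB^*\\-C^*C&-A^*\end{smallmatrix}\right)$. Set
$$
\lambda_*=\sup\big\{\lambda\ge0:\ \cR(s)\text{ exists and is uniformly bounded for }|\Re s|\le\lambda\big\}.
$$

\begin{proposition}\label{pro-stat}
Assume \eqref{H1} and \eqref{H2}. Then $\lambda_*\in(0,+\infty]$. For every $z\in\mY$, problem \eqref{SP} has a unique solution $(\bar x,\bar u)$. With $\bar w=\cC(\bar x,\bar u)$, there is a unique $\bar y\in\mH$ such that
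$$
A^*\bar y+C^*(\bar w-z)=0\quad\text{and}\quad\bar u=-\cC_*(\bar y,\bar w-z).
$$
\end{proposition}

If $C$ is not admissible, the free output need not be square integrable. We therefore measure initial states by
$$
N(\xi)=|\xi|+\inf\big\{\|x\|_{(0,2)}+\|p\|_{(0,2)}:\ (x,p)\text{ is a trajectory on $(0,2)$ starting from }\xi\big\}\in[0,+\infty],
$$
and we define $N_*$ in the same way for the dual node. The choice $u=0$ shows that $N$ is finite on $\cD(A)$, and that $N(\xi)\le c|\xi|$ on $\mH$ if $C$ is admissible. Likewise, $N_*(\xi)\le c|\xi|$ if $B$ is admissible. Constant trajectories show that $N(\bar x)$ and $N_*(\bar y)$ are finite.

Here is our main result. We write $J_t=(t-1,t+1)$.

\begin{theorem}\label{thm-main}
Let $(A,B,\cC)$ be a system node satisfying \eqref{H1} and \eqref{H2}. For $T\ge4$, $z\in\mY$ and $x_0\in\mH$ with $N(x_0)<\infty$, problem \eqref{OCP} has a unique solution $(x_T,(u_T,w_T))$. Let $y_T\in C([0,T];\cD(A)')$ be the adjoint state, defined by
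$$
y_T'=-A^*y_T-C^*(w_T-z),\qquad y_T(T)=0.
$$
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item Let $0<\lambda<\lambda_*$, and set $E(t)=N(x_0-\bar x)e^{-\lambda t}+N_*(\bar y)e^{-\lambda(T-t)}$. There is $c>0$, independent of $T$, $z$ and $x_0$, such that for all $t\in[0,T]$,
\be\label{main1}
\|(u_T-\bar u,w_T-\bar w)\|_{J_t\cap(0,T)}+\|x_T-\bar x\|_{J_t\cap(0,T-1)}+\|y_T-\bar y\|_{J_t\cap(1,T)}\le cE(t),
\ee
\be\label{main2}
\|x_T(t)-\bar x\|_{\cD(A^*)'}+\|y_T(t)-\bar y\|_{\cD(A)'}\le cE(t).
\ee
In \eqref{main2}, the first norm may be replaced by that of $\mH$ if $B$ is admissible, and the second if $C$ is admissible.
\item If $\lambda>\lambda_*$, there is no such constant in \eqref{main1}, even for $z=0$ and with $E(t)$ replaced by $N(x_0)(e^{-\lambda t}+e^{-\lambda(T-t)})$.
\end{enumerate}
\end{theorem}

For a bounded observation, we can say exactly what the assumptions mean in terms of turnpikes. Given $\sigma\ge0$ and a moving target $d\in L^2((0,T);\mW)$, consider
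\be\label{MT}
\inf\big\{\|p-d\|_{(0,T)}^2:\ (x,p)\text{ is a trajectory of }(A-\sigma,B,\cC)\text{ starting from }x_0\big\}.
\ee
Up to multiplying $x$, $p$ and $d$ by $e^{\sigma t}$, this is the tracking problem for \eqref{CS} with discount factor $e^{-2\sigma t}$.

\begin{theorem}\label{thm-iff}
Let the observation be bounded, and let $B\in\cL(\mU,\cD(A^*)')$ be arbitrary. The following are equivalent.
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item Assumptions \eqref{H1} and \eqref{H2} hold.
\item There is $c>0$ such that, whenever $\Re s\ge0$,
\begin{align}
|x|&\le c\big(|(s-A)x-Bu|+|u|+|Cx|\big)&&\forall(x,u)\in Z,\label{Ros}\\
|y|&\le c\big(|(s-A^*)y|+|B^*y|\big)&&\forall y\in\cD(A^*).\label{Hautus}
\end{align}
\item There are $c,\lambda>0$ such that, for all $\sigma\ge0$, $T\ge4$, $x_0\in\mH$, $d\in L^2((0,T);\mW)$ and $t\in[0,T]$, the solution of \eqref{MT} satisfies
\be\label{moving}
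\|u\|_{J_t\cap(0,T)}+\|x\|_{J_t\cap(0,T-1)}\le c\big(e^{-\lambda t}|x_0|+\|e^{-\lambda|t-\cdot|}d\|_{(0,T)}\big).
\ee
\end{enumerate}
If $C^*C\ge\delta\,\mathrm{id}$ for some $\delta>0$, they are also equivalent to the following.
\begin{enumerate}[label=\rm(\alph*),leftmargin=*,start=4]
\item There are $c,\lambda>0$ such that, for $\sigma=0$, $d=0$ and all $T\ge4$, $x_0\in\mH$, $t\in[0,T]$, the left-hand side of \eqref{moving} is at most $c|x_0|(e^{-\lambda t}+e^{-\lambda(T-t)})$.
\end{enumerate}
\end{theorem}

Unlike detectability, condition \eqref{Ros} involves $B$. The next result shows that the classical assumptions cannot take its place.

\begin{proposition}\label{pro-counter}
There is a system node with bounded observation that has the following properties. The semigroup is exponentially stable, and $(A,C)$ and $(A^*,B^*)$ satisfy the exact observability inequality in every positive time. Nevertheless, for $z=0$ and some $x_0\in\bigcap_m\cD(A^m)$, there are no $c,\lambda>0$ such that
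$$
\|u_T\|_{J_t\cap(0,T)}\le c\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big)\qquad\forall T\ge4,\ t\in[0,T].
$$
\end{proposition}

\begin{remark}\label{rem-NT}
Theorem \ref{thm-main} contains \cite[Theorem 1.1]{NT}. That result assumes that $B$ is admissible, that $C$ is bounded with $C^*C\ge\delta\,\mathrm{id}$, that $(A,C)$ and $(A^*,B^*)$ are finite-time observable, and two kernel conditions. Coercivity gives \eqref{Ros}. Observability of $(A^*,B^*)$ gives null controllability, hence \eqref{Hautus} by Step 3 of Section \ref{sec-iff}. Then \eqref{main2} holds in $\mH$, with
$$
E(t)\le c\big(|x_0-\bar x|e^{-\lambda t}+|\bar y|e^{-\lambda(T-t)}\big).
$$
The estimate of \cite{NT} for the control follows by summing \eqref{main1} over windows. A change of the unit of time preserves our assumptions, with another $\kappa$, so $T\ge4$ may be replaced by $T\ge T_0$ for any $T_0>0$.
\end{remark}

\begin{remark}
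Suppose that $(s-A)^{-1}B$ and $G(s)$ are bounded for $\Re s\ge\sigma_0$, with $\sigma_0$ large. This holds for well-posed systems. Then \eqref{H1} is automatic for $\Re s\ge\sigma_0$. For $0\le\Re s\le\sigma_0$, subtracting $((\sigma_0+i\Im s-A)^{-1}Bu,u)$ from $(x,u)$ reduces \eqref{H1} to the case $u=0$, which is the usual Hautus inequality for $(A,C)$. The obstruction in Proposition \ref{pro-counter} therefore does not occur for well-posed systems.
\end{remark}

\begin{remark}
We make no claim at the endpoint $\lambda=\lambda_*$. For unbounded observations, we prove only the sufficiency of \eqref{H1} and \eqref{H2}.
\end{remark}

\subsection{Literature review}

Exponential turnpike estimates in infinite dimension go back to Porretta and Zuazua \cite{PZ}. Tr\'elat, Zhang and Zuazua \cite{TZZ} obtained them from stabilizability and detectability, for bounded $B$ and for admissible $B$ with an analytic semigroup. A variational parabolic setting is treated in \cite{BP}. Gr\"une, Schaller and Schiela \cite{GSS} derived the turnpike property, and exponential sensitivity estimates of the type \eqref{moving}, from a bound on the optimality system that is uniform in $T$. Nguyen and Tr\'elat \cite{NT} pointed out a gap in the extension of that argument to admissible operators. They proved the theorem recalled in Remark \ref{rem-NT}, which is the closest earlier result to ours. Particular hyperbolic boundary control problems are studied in \cite{GTZ,Yang}.

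For bounded operators, Guglielmi and Li \cite{GL} found necessary conditions for the turnpike property, and a characterization under a spectral assumption. They raise the question of unbounded control and observation operators in \cite[Remark 3.11]{GL}. Zuyev and Tr\'elat \cite{ZT} show that weak actuation of high frequencies can prevent an exponential estimate. In Proposition \ref{pro-counter}, the cause is actuation that is too strong.

Linear quadratic problems without well-posedness are studied in \cite{OS,RS,HR}. We do not know of a published turnpike theorem at this level of generality. On the role of \eqref{Hautus} in stabilization, see \cite{WR,KWY}.

\subsection{Main ideas of the proof}

The proof in \cite{NT} approximates $B$ by bounded operators and uses the optimal closed-loop semigroup on $\mH$. Both steps rest on admissibility. We work instead with $\cG$ and $\cG_*$, and regularize only in time.

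The first difficulty is that a trajectory of finite cost is not known to be square integrable in $\mH$ on any interval, so it cannot be cut off. We overcome this in Lemma \ref{lem-obs} by a Carleman estimate whose weight vanishes at $t=T$. The factor $1/(1+\Re s)$ in \eqref{H1} is what allows the weight to vanish in finite time. Freezing a weight on a partition of unity is a classical device, and the passage from resolvent inequalities to time estimates by cut-offs is in the spirit of \cite{BZ}.

An energy identity, as in \cite{PZ,GSS,NT}, then bounds the optimality system uniformly in $T$. The idea that such a bound forces exponential localization comes from \cite{GSS}. To reach every rate below $\lambda_*$, we combine it with a Paley--Wiener argument on the whole line, of the kind used in \cite{AN}. Proposition \ref{pro-counter} exploits the classical fact that, for cheap controls, some optimal closed-loop poles approach the zeros of the transfer function \cite{KS}.

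\subsection{Organization of the paper}

Section \ref{sec-LQ} treats trajectories and the finite-horizon problem, and Section \ref{sec-stat} treats the stationary problems. Section \ref{sec-decay} contains the decay estimates. Theorems \ref{thm-main} and \ref{thm-iff} are proved in Sections \ref{sec-main} and \ref{sec-iff}. Section \ref{sec-ex} proves Proposition \ref{pro-counter} and gives two applications. The optimality conditions are derived in Appendix \ref{sec-app}.

\section{Linear quadratic optimal control for system nodes}\label{sec-LQ}

Let $I$ be an open interval. Let $f\in L^2_{\rm loc}(I;\mH)$, possibly plus a Dirac mass with coefficient in $\mH$. A \emph{trajectory on $I$ with source $f$} is a pair $(x,p)\in L^2_{\rm loc}(I;\cD(A^*)'\times\mW)$ such that
\be\label{traj}
\Big(\int\varphi x,\ -\int\varphi'x-\int\varphi f,\ \int\varphi p\Big)\in\cG\qquad\forall\varphi\in C_c^\infty(I).
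\ee
Then $x'=Ax+Bu+f$ weakly, so $x$ obeys Duhamel's formula. A trajectory starting from $x_0$, extended by zero to $t<0$, is the same thing as a trajectory on $(-\infty,T)$ with source $x_0\delta_0$ that vanishes for $t<0$.

Similarly, a \emph{dual trajectory with source $g$} is a pair $(y,q)\in L^2_{\rm loc}(I;\cD(A)'\times\mW)$ such that
$$
\Big(\int\varphi y,\ \int\varphi'y-\int\varphi g,\ \int\varphi q\Big)\in\cG_*\qquad\forall\varphi\in C_c^\infty(I).
$$
Up to the order and signs of the components of $q$, it is a trajectory of the dual node in reversed time.

Every weak solution of $x'=Ax+Bu+f$ satisfies
\be\label{reg}
\int\varphi x=(\beta-A)^{-1}\Big(\int(\beta\varphi+\varphi')x+\int\varphi f+B\int\varphi u\Big),
\ee
and $(\beta-A)^{-1}\in\cL(\cD(A^*)',\mH)$. Apply this to $\varphi$ and to $\varphi'$. The first two entries in \eqref{traj} then lie in $\mH$ and depend continuously on $(x,u,f)$. Since $\cG$ is closed, \eqref{traj} passes to limits. For the same reason, convolution with a test function produces a \emph{smooth} trajectory: $x$ is smooth with values in $\mH$, and $(x,x'-f,p)(t)\in\cG$ for each $t$. Controls in $C_c^\infty(\R;\mU)$, acting on the system at rest, also produce smooth trajectories.

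By \eqref{dual}, a smooth trajectory and a smooth dual trajectory satisfy
\be\label{green}
\frac{d}{dt}\la x,y\ra=\la f,y\ra-\la x,g\ra-\la p,q\ra .
\ee
If $\chi$ is smooth and $\chi'x\in L^2_{\rm loc}(I;\mH)$, then $(\chi x,\chi p)$ is a trajectory with source $\chi f+\chi'x$. For dual trajectories, the new source is $\chi g-\chi'y$.

We fix $\rho_1\in C_c^\infty((0,1))$ with $\rho_1\ge0$ and $\int\rho_1=1$, and set $\rho_\varepsilon=\varepsilon^{-1}\rho_1(\cdot/\varepsilon)$. We write $\check\rho(t)=\rho(-t)$. Throughout, $T\ge4$.

\begin{lemma}\label{lem-obs}
Assume \eqref{H1} and \eqref{H2}. Let $(x,p)$ be a trajectory on $(-\infty,T)$ with source $f$, vanishing for $t<0$. Let $(y,q)$ be a dual trajectory on $(0,\infty)$ with source $g$, vanishing for $t>T$. Suppose that $f,g,p,q$ are square integrable. Then
$$
\|x\|_{(0,T-1)}\le c\big(\|f\|_{(0,T)}+\|p\|_{(0,T)}\big),\qquad \|y\|_{(1,T)}\le c\big(\|g\|_{(0,T)}+\|q\|_{(0,T)}\big),
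$$
where $c$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
The second inequality is the first one for the dual node. For the first, it suffices to treat the convolutions of $(x,p,f)$ with $\rho_\varepsilon$ and to use weak lower semicontinuity. We may thus assume that the trajectory is smooth on $(-\infty,T]$. Set $h=x'-f$. In this proof, $\|\cdot\|=\|\cdot\|_{(-\infty,T)}$.

Let $\Lambda=12\kappa$ and, for $t<T$, set
$$
r(t)=\min\Big\{1,\frac{T-t}{\Lambda^2}\Big\},\qquad\sigma=\frac1r-1,\qquad\mu(t)=\exp\Big(-\int_{-\infty}^t\sigma\Big),\qquad\tau(t)=\int_0^t\frac1r .
$$
The map $\tau$ is an increasing bijection from $(-\infty,T)$ onto $\R$. Let $\chi(a)=\cos(\pi a/2)$ for $|a|\le1$, and $\chi(a)=0$ otherwise. For $j\in\mathbb Z$, set $\chi_j=\chi(\tau/\Lambda-j)$, and let $r_j$ and $\sigma_j$ be the values of $r$ and $\sigma$ at $\tau^{-1}(j\Lambda)$.

We have $|d\log r/d\tau|=|r'|\le\Lambda^{-2}$, so $|\log(r_j/r)|\le1/\Lambda$ on the support of $\chi_j$. Therefore, almost everywhere,
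\be\label{part}
\sum_j\chi_j^2=1,\qquad\sum_jr_j^2|\chi_j'|^2\le\frac{\pi^2}{\Lambda^2},\qquad r_j|\sigma_j-\sigma|\chi_j=\Big|1-\frac{r_j}{r}\Big|\chi_j\le\frac2\Lambda\chi_j .
\ee

The function $(x_j,h_j,p_j)=\chi_j\mu\,(x,h,p)$ is Lipschitz, has compact support in $(-\infty,T)$, and takes values in $\cG$. Its Fourier transform also takes values in $\cG$. By \eqref{H1} on the line $\Re s=\sigma_j\ge0$ and Plancherel's theorem,
$$
\|x_j\|\le\kappa\big(r_j\|x_j'+\sigma_jx_j-h_j\|+\|p_j\|\big).
$$
Moreover,
$$
x_j'+\sigma_jx_j-h_j=\chi_j\mu f+\chi_j'\mu x+(\sigma_j-\sigma)\chi_j\mu x .
$$
Taking the $\ell^2$ norm in $j$ and using \eqref{part} and $r_j\le1$, we get
$$
\|\mu x\|\le\kappa\Big(\|\mu f\|+\frac{\pi+2}{\Lambda}\|\mu x\|+\|\mu p\|\Big).
$$
Since $\|\mu x\|$ is finite and $\mu\le1$, it follows that $\|\mu x\|\le2\kappa(\|f\|+\|p\|)$. On $(0,T-1)$ we have $\mu\ge\mu(T-1)>0$, and this number depends only on $\Lambda$.
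\end{proof}

\begin{lemma}\label{lem-green}
In the setting of Lemma \ref{lem-obs}, assume that $f=0$ on $(0,1)$ and $g=0$ on $(T-1,T)$. Then
$$
\int_0^T\la p,q\ra=\int_1^T\la f,y\ra-\int_0^{T-1}\la x,g\ra .
$$
\end{lemma}

\begin{proof}
Convolve $(x,p,f)$ with $\rho_\varepsilon$ and $(y,q,g)$ with $\check\rho_\varepsilon$. The resulting functions are smooth on $[0,T]$, and $x_\varepsilon(0)=y_\varepsilon(T)=0$. Moreover, $f_\varepsilon=0$ on $(0,1)$ and $g_\varepsilon=0$ on $(T-1,T)$. Integrating \eqref{green} gives the identity for these functions. By Lemma \ref{lem-obs}, $x_\varepsilon\to x$ in $L^2((0,T-1);\mH)$ and $y_\varepsilon\to y$ in $L^2((1,T);\mH)$, so we can let $\varepsilon\to0$.
\end{proof}

The next result is proved in Appendix \ref{sec-app}.

\begin{proposition}\label{pro-opt}
Assume either that \eqref{H1} and \eqref{H2} hold, or that the observation is bounded. Let $N(x_0)<\infty$ and $d\in L^2((0,T);\mW)$. Then \eqref{MT} with $\sigma=0$ has a unique solution $(x,p)$. There is a unique $y$ such that $(y,p-d)$, extended by zero to $t>T$, is a dual trajectory on $(0,\infty)$ without source. The \emph{optimal triple} $(x,y,p)$ depends linearly on $(x_0,d)$.
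\end{proposition}

For $d=(0,z)$, this gives the existence and uniqueness in Theorem \ref{thm-main}, and $y=y_T$.

\section{Stationary problems}\label{sec-stat}

\begin{lemma}\label{lem-res}
Assume \eqref{H1} and \eqref{H2}.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item For $s\in i\R$, $\cR(s)$ exists and $\|\cR(s)\|\le M_0$, where $M_0$ depends only on $\kappa$.
\item If $\cR(s)$ exists and $\|\cR(s)\|\le M$, then $\cR(s')$ exists and $\|\cR(s')\|\le2M$ for $|s'-s|\le1/(2M)$. The function $\cR$ is holomorphic where it is defined.
\item If $\cR(s)$ and $\cR(-\bar s)$ exist, they have the same norm.
\end{enumerate}
\end{lemma}

\begin{proof}
The existence of $\cR(s)$ means the invertibility of the bounded operator
$$
\cK(s):\cG\times\cG_*\to\mH\times\mH\times\mW,\qquad\big((x,h,p),(y,k,q)\big)\mapsto(sx-h,\ -sy-k,\ p-q).
$$

(i) Let $(x,y,p)$ solve \eqref{Ham} with $s\in i\R$. From \eqref{dual}, \eqref{H1} and \eqref{H2} we obtain
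\be\label{three}
|p|^2=\la p,d\ra+\la f,y\ra-\la x,g\ra,\qquad|x|\le\kappa(|f|+|p|),\qquad|y|\le\kappa(|g|+|p|+|d|).
\ee
Young's inequality gives $|(x,y,p)|\le M_0|(f,g,d)|$. Hence $\cK(s)$ is injective and has closed range.

Let $(f,g,d)$ be orthogonal to this range. Testing with $\cG\times\{0\}$ gives $(f,-sf,-d)\in\cG_*$. Since $\cG$ is closed, testing with $\{0\}\times\cG_*$ gives $(g,sg,-d)\in\cG$. These two triples form an element of the kernel of $\cK(s)$. Thus $(f,g,d)=0$, and $\cK(s)$ is onto.

(ii) We have $\cK(s')=\cK(s)+(s'-s)\cK'$, where $\cK'$ maps $((x,h,p),(y,k,q))$ to $(x,-y,0)$. Since $\|\cK'\cK(s)^{-1}\|\le M$, a Neumann series gives the claim.

(iii) Let $(x_1,y_1,p_1)=\cR(s)(f_1,g_1,d_1)$ and $(x_2,y_2,p_2)=\cR(-\bar s)(f_2,g_2,d_2)$. Computing $\la p_1,p_2\ra$ in two ways from \eqref{dual} gives
$$
\la y_1,f_2\ra+\la x_1,g_2\ra-\la p_1,d_2\ra=\la f_1,y_2\ra+\la g_1,x_2\ra-\la d_1,p_2\ra .
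$$
It remains to take the supremum of the modulus over data of norm one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro-stat}]
By Lemma \ref{lem-res}, $\lambda_*\ge1/(2M_0)$. Let $d=(0,z)$ and $(\bar x,\bar y,\bar p)=\cR(0)(0,0,d)$, and write $\bar p=(\bar u,\bar w)$. By \eqref{dual}, $\la p,\bar p-d\ra=0$ whenever $(x,0,p)\in\cG$. Hence $\bar p$ is the unique minimizer of $|p-d|$ among these $p$. The equations for $\bar y$ say that $(\bar y,0,\bar p-d)\in\cG_*$. Finally, \eqref{H1} and \eqref{H2} at $s=0$ show that $\bar p$ determines $\bar x$ and $\bar y$.
\end{proof}

\section{Exponential decay for the optimality system}\label{sec-decay}

In this section and the next, we assume \eqref{H1} and \eqref{H2}. A triple $\Xi=(x,y,p)$ is an \emph{extremal with data $F=(f,g,d)$} if $(x,p)$ is a trajectory with source $f$ and $(y,p-d)$ is a dual trajectory with source $g$.

An extremal on $(0,T)$ is said to have \emph{zero boundary values} if the following three conditions hold.
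\begin{itemize}[leftmargin=*]
\item The functions $p$ and $F$ are square integrable, $f=0$ on $(0,1)$, and $g=0$ on $(T-1,T)$.
\item After extension by zero, $(x,p)$ is a trajectory on $(-\infty,T)$ with source $f$.
\item After extension by zero, $(y,p-d)$ is a dual trajectory on $(0,\infty)$ with source $g$.
\end{itemize}
For an interval $J$, set
$$
[\Xi]_J=\|p\|_{J\cap(0,T)}+\|x\|_{J\cap(0,T-1)}+\|y\|_{J\cap(1,T)} .
$$
For an extremal with zero boundary values, Lemmas \ref{lem-obs} and \ref{lem-green} give the integrated form of the three relations in \eqref{three}. Young's inequality then yields
\be\label{energy}
[\Xi]_{(0,T)}\le c\|F\|_{(0,T)},
\ee
where $c$ depends only on $\kappa$.

\begin{proposition}\label{pro-decay}
Let $0<\lambda<\lambda_*$ and $M=\sup_{|\Re s|\le\lambda}\|\cR(s)\|$. Let $\Xi$ be an extremal with zero boundary values whose data $F$ are supported in $[a,a+2]\subset[0,T]$. Then
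$$
[\Xi]_{J_t}\le ce^{-\lambda|t-a|}\|F\|_{(0,T)}\qquad\forall t\in[0,T],
$$
where $c$ depends only on $\kappa$, $\lambda$ and $M$.
\end{proposition}

\begin{proof}
Write $\|F\|=\|F\|_{(0,T)}$ and $b=a+2$. For $|t-a|\le4$, the claim follows from \eqref{energy}. We next treat $t\ge b+2$. Let $\ell\ge5$ be a number, to be chosen in terms of $\kappa$, $\lambda$ and $M$. If $T-b\le\ell+1$, then \eqref{energy} suffices again. Assume that $T-b>\ell+1$, and set $\alpha=[\Xi]_{(T-4,T)}$. The constants in Steps 1 and 2 do not depend on $\ell$.

\emph{Step 1: interior estimate.} Let $\chi$ be smooth, supported in $(b,T-1)$, equal to $1$ on $[b+1,T-2]$, and such that $|\chi'|\le2$. Then $\chi\Xi$ is a square integrable extremal on $\R$ with compact support. Its data are $(\chi'x,-\chi'y,0)=F_1+F_2$, where $F_1$ is supported in $[b,b+1]$ and $F_2$ in $[T-2,T-1]$. We have $\|F_1\|_\R\le c\|F\|$ by \eqref{energy}, and $\|F_2\|_\R\le c\alpha$.

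Let a hat denote the Laplace transform. Testing with $e^{-st}$ shows that $\widehat{\chi\Xi}(s)$ solves \eqref{Ham} with data $\hat F_1(s)+\hat F_2(s)$. Hence $\chi\Xi=V_1+V_2$, where $V_i\in L^2(\R)$ is defined by $\hat V_i=\cR\hat F_i$ on $i\R$. The functions $\hat F_i$ are entire, and $\cR$ is holomorphic and bounded on a strip wider than $|\Re s|\le\lambda$. The Paley--Wiener theorem gives $\|e^{\pm\lambda\cdot}V_i\|_\R\le M\|e^{\pm\lambda\cdot}F_i\|_\R$. Using the plus sign for $V_1$ and the minus sign for $V_2$, we obtain
\be\label{int}
\|\chi\Xi\|_{J_t}\le c\big(e^{-\lambda(t-b)}\|F\|+e^{-\lambda(T-t)}\alpha\big)\qquad\forall t\in\R .
\ee

\emph{Step 2: terminal layer.} Let $\tilde\chi$ be smooth, equal to $0$ for $t\le T-\ell$ and to $1$ for $t\ge T-\ell+1$, with $|\tilde\chi'|\le2$. Then $\tilde\chi\Xi$ is an extremal with zero boundary values and data $(\tilde\chi'x,-\tilde\chi'y,0)$. Since $\chi=1$ on the support of $\tilde\chi'$, \eqref{energy} and \eqref{int} give
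$$
\alpha\le c\|\chi\Xi\|_{J_{T-\ell}}\le c_1\big(e^{-\lambda(T-\ell-b)}\|F\|+e^{-\lambda\ell}\alpha\big).
$$

\emph{Step 3: conclusion.} Choose $\ell$ so that $c_1e^{-\lambda\ell}\le1/2$. Then $\alpha\le ce^{-\lambda(T-b)}\|F\|$, which is the claim for $t\ge T-3$. Inserting this bound in \eqref{int} gives the claim for $b+2\le t\le T-3$.

For $t\le a-2$, the argument is the same with reflected cut-offs. One may assume that $a>\ell+1$. One takes $\alpha=[\Xi]_{(0,4)}$, a function $\chi$ supported in $(1,a)$ and equal to $1$ on $[2,a-1]$, and a function $\tilde\chi$ going from $1$ to $0$ on $[\ell-1,\ell]$.
\end{proof}

From now on, $\chi_0$ is a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[3/2,\infty)$.

\begin{proposition}\label{pro-moving}
Let $0<\lambda<\lambda_*$. The optimal triple $\Xi$ of Proposition \ref{pro-opt} satisfies
$$
[\Xi]_{J_t}\le c\big(e^{-\lambda t}N(x_0)+\|e^{-\lambda|t-\cdot|}d\|_{(0,T)}\big)\qquad\forall t\in[0,T],
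$$
with $c$ independent of $T$, $x_0$ and $d$. For $\lambda=1/(4M_0)$, $c$ depends only on $\kappa$.
\end{proposition}

\begin{proof}
By linearity, we may treat $x_0$ and $d$ separately.

Let $d=0$. Choose a trajectory $(x^0,p^0)$ on $(0,2)$ starting from $x_0$, with $\|x^0\|_{(0,2)}+\|p^0\|_{(0,2)}\le2N(x_0)$. Then $\Xi-(\chi_0x^0,0,\chi_0p^0)$ is an extremal with zero boundary values and data $(-\chi_0'x^0,0,-\chi_0p^0)$. Proposition \ref{pro-decay} with $a=0$ gives the estimate.

Let $x_0=0$. Write $d=\sum_jd_j$ with $d_j=d\,\mathbf 1_{[j,j+1)}$. The optimal triple for $d_j$ is an extremal with zero boundary values and data $(0,0,d_j)$. For $\lambda'\in(\lambda,\lambda_*)$, Proposition \ref{pro-decay} gives
$$
[\Xi]_{J_t}\le c\sum_je^{-\lambda'|t-j|}\|d_j\|_{(0,T)},
$$
and we conclude by the Cauchy--Schwarz inequality.

For the last assertion, take $\lambda'=1/(3M_0)$. Then $M\le2M_0$ by Lemma \ref{lem-res}.
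\end{proof}

\section{Proof of Theorem \ref{thm-main}}\label{sec-main}

\subsection{The turnpike estimates}

Write $p_T=(u_T,w_T)$ and
$$
(x_T-\bar x,\ y_T-\bar y,\ p_T-\bar p)=\Xi^L+(x^R,y^R,p^R),
$$
where $\Xi^L$ is the optimal triple for the initial state $x_0-\bar x$ and $d=0$. Proposition \ref{pro-moving} gives $[\Xi^L]_{J_t}\le cN(x_0-\bar x)e^{-\lambda t}$.

The pair $(x^R,p^R)$ is a trajectory starting from $0$. The pair $(y^R,p^R)$, extended by zero, is a dual trajectory on $(0,\infty)$ with source $-\bar y\delta_T$. By the definition of $N_*$, there is a dual trajectory $(y^1,q^1)$ on $(T-2,\infty)$ with the same source, vanishing for $t>T$, such that
$$
\|y^1\|_{(T-2,T)}+\|q^1\|_{(T-2,T)}\le2N_*(\bar y).
$$
Let $\chi_1(t)=\chi_0(T-t)$. Then $(x^R,y^R-\chi_1y^1,p^R)$ is an extremal with zero boundary values and data $(0,\chi_1'y^1,\chi_1q^1)$. Proposition \ref{pro-decay} with $a=T-2$ yields
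$$
[(x^R,y^R,p^R)]_{J_t}\le cN_*(\bar y)e^{-\lambda(T-t)} .
$$
This proves \eqref{main1}.

For $0\le t_0\le t$, we have
$$
x_T(t)-\bar x=e^{(t-t_0)A}(x_T(t_0)-\bar x)+\int_{t_0}^te^{(t-\tau)A}B(u_T(\tau)-\bar u)\,d\tau .
$$
If $t-t_0\le2$, the integral is bounded by $c\|u_T-\bar u\|_{(t_0,t)}$ in $\cD(A^*)'$, and also in $\mH$ when $B$ is admissible. For $t\le2$, take $t_0=0$. For $t>2$, average over $t_0\in(t-2,t-1)\subset(0,T-1)$. In both cases, \eqref{main1} gives the stated bound on $x_T(t)-\bar x$.

The same argument in reversed time applies to $(y_T-\bar y)'=-A^*(y_T-\bar y)-C^*(w_T-\bar w)$, whose final value is $-\bar y$. This proves (i).

\subsection{Optimality of the rate}

Suppose that the estimate described in (ii) holds for some $\lambda>\lambda_*$. In particular, $\lambda_*<\infty$. We claim that $\cR$ is bounded on the strip $-\lambda_*<\Re s\le-\lambda_*/2$. Once this is proved, Lemma \ref{lem-res}(iii) shows that $\cR$ is bounded on $|\Re s|<\lambda_*$. By Lemma \ref{lem-res}(ii), it is then bounded on a wider strip, which contradicts the definition of $\lambda_*$.

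Fix $s$ with $-\lambda_*<\Re s\le-\lambda_*/2$. Let $F_0\in\mH\times\mH\times\mW$ and $\Xi_0=\cR(s)F_0$. The constants below do not depend on $s$ or $F_0$. Let $F(t)=\mathbf 1_{t>0}\,e^{st}F_0$, and define $V\in L^2(\R)$ by $\hat V=\cR\hat F$ on $i\R$. By Plancherel's theorem, $V$ is an extremal on $\R$ with data $F$, and $\|V\|_\R\le c|F_0|$. Hence
$$
\Xi(t)=(x,y,p)(t)=e^{st}\Xi_0-V(t)
$$
is an extremal on $(0,\infty)$ with zero data, and $\|\Xi\|_{(0,\infty)}\le c(|\Xi_0|+|F_0|)$.

Choose a Lebesgue point $t_1\in(0,1)$ of the $\mH$-valued function $x$, with $|x(t_1)|\le2\|x\|_{(0,1)}$. For $\varphi\in C_c^\infty(\R)$, insert the test function $\varphi(t)\int_{-\infty}^{t-t_1}\rho_\varepsilon$ in \eqref{traj} and let $\varepsilon\to0$. This shows that $(x,p)(t_1+\cdot)$ is a trajectory starting from $x_1=x(t_1)$. In particular, $N(x_1)\le c(|\Xi_0|+|F_0|)$.

Let $\Xi_T$ be the optimal triple on $(0,T)$ for the initial state $x_1$ and $z=0$. Then
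$$
t\mapsto\chi_0(t-T+3)\,\Xi(t_1+t)-\Xi_T(t)
$$
is an extremal with zero boundary values. Its data are supported in $[T-2,T-1]$ and tend to $0$ in $L^2$ as $T\to\infty$. We apply \eqref{energy} and the assumed estimate on $\Xi_T$, and let $T\to\infty$. This gives
$$
\|\Xi(t_1+\cdot)\|_{J_t}\le ce^{-\lambda t}N(x_1)\qquad\forall t\ge2 .
$$
Since $e^{st}\Xi_0=\Xi+V$ and $\Re s>-\lambda_*$, we deduce that
$$
e^{-\lambda_*t}|\Xi_0|\le ce^{-\lambda t}\big(|\Xi_0|+|F_0|\big)+c|F_0|\qquad\forall t\ge2 .
$$
Fix $t$ such that $ce^{-(\lambda-\lambda_*)t}\le1/2$. Then $|\Xi_0|\le c|F_0|$, which proves the claim. \qed

\section{Proof of Theorem \ref{thm-iff}}\label{sec-iff}

For a bounded observation,
$$
\cG_*=\{(y,A^*y+C^*v,(-B^*y,v)):\ y\in\cD(A^*),\ v\in\mY\}.
$$

\emph{Step 1: {\rm(a)} and {\rm(b)} are equivalent.} Clearly (a) implies (b). Conversely, (b) gives \eqref{H1} and \eqref{H2} on every strip $0\le\Re s\le\sigma_0$. Choose $\sigma_0$ such that $\|(s-A)^{-1}\|\le c/(1+\Re s)$ for $\Re s\ge\sigma_0$. For these $s$, \eqref{H2} follows from $y=(s-A^*)^{-1}(sy-k+C^*v)$.

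To prove \eqref{H1} for these $s$, let $(x,u)\in Z$, and set $f=(s-A)x-Bu$ and $x_1=(s-A)^{-1}f$. Applying \eqref{Ros} to $(x-x_1,u)$ gives $|x-x_1|\le c(|u|+|Cx|+|x_1|)$. Since $|x_1|\le c|f|/(1+\Re s)$, \eqref{H1} follows.

\emph{Step 2: {\rm(a)} implies {\rm(c)}.} For every $\sigma\ge0$, the node $(A-\sigma,B,\cC)$ satisfies \eqref{H1} and \eqref{H2} with the same $\kappa$. The choice $u=0$ shows that its function $N$ is at most $c|\cdot|$, uniformly in $\sigma$. Proposition \ref{pro-moving} with $\lambda=1/(4M_0)$ gives (c). Note also that (c) implies (d).

\emph{Step 3: {\rm(d)} implies \eqref{Hautus}.} This step does not use coercivity. Fix $x_0\in\mH$. Along a sequence $T\to\infty$, the optimal pairs converge weakly in $L^2$ on bounded intervals. The limit $(x,u)$ solves $x'=Ax+Bu$ with $x(0)=x_0$, and $\|(x,u)\|_{J_t\cap(0,\infty)}\le ce^{-\lambda t}|x_0|$. Its Laplace transform therefore satisfies, for $\Re s\ge0$,
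\be\label{lap}
(s-A)\hat x(s)-B\hat u(s)=x_0,\qquad|\hat x(s)|+|\hat u(s)|\le c|x_0| .
\ee
For $x_0=y\in\cD(A^*)$, we get $|y|^2=\la\hat x(s),(\bar s-A^*)y\ra-\la\hat u(s),B^*y\ra$, and \eqref{Hautus} follows. In the setting of Remark \ref{rem-NT}, one obtains \eqref{lap} from the null controls of minimal norm.

If $C^*C\ge\delta\,\mathrm{id}$, then \eqref{Ros} is trivial. In that case, (d) implies (b).

\emph{Step 4: {\rm(c)} implies {\rm(b)}.} By Step 3, only \eqref{Ros} remains. Let $s=\sigma+i\omega$ with $\sigma\ge0$, let $(x,u)\in Z$, and set $f=(s-A)x-Bu$. Subtract from $(x,u)$ the pair in \eqref{lap} for $x_0=f$. This reduces the proof to the case $f=0$.

Then $e^{i\omega t}(x,(u,Cx))$ is a trajectory of $(A-\sigma,B,\cC)$ starting from $x$. It has zero cost for the target $d(t)=e^{i\omega t}(u,Cx)$, so it is optimal. By \eqref{moving} at $t=T/2$,
$$
|x|\le c\big(e^{-\lambda T/2}|x|+|u|+|Cx|\big).
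$$
Letting $T\to\infty$ gives \eqref{Ros}. \qed

\section{Examples}\label{sec-ex}

\subsection{Proof of Proposition \ref{pro-counter}}

Let $1\le\gamma_n\le n$ for $n\ge1$, with $\gamma_n\to\infty$ as slowly as one wishes. On $\mH=\ell^2(\mathbb N;\mathbb C^2)$ and $\mU=\mY=\ell^2(\mathbb N)$, consider
$$
x_n'=(in+A_0)x_n+\gamma_nb\,u_n,\qquad w_n=b^*x_n,\qquad A_0=\begin{pmatrix}0&1\\-1&-2\end{pmatrix},\quad b=\begin{pmatrix}0\\1\end{pmatrix}.
$$
Since $\gamma_n\le n$, we have $B\in\cL(\mU,\cD(A^*)')$. The matrix $A_0$ is Hurwitz, $(A_0,b)$ is controllable, and $(A_0,b^*)$ is observable. Since $\gamma_n\ge1$, the stability and both observability inequalities follow by summing over $n$.

For $z=0$, problem \eqref{OCP} splits into its blocks. After removing the factor $e^{int}$, the optimality system of block $n$ reads
$$
\xi'=A_0\xi+\gamma_nbv,\qquad\eta'=-A_0^*\eta-bb^*\xi,\qquad v=-\gamma_nb^*\eta .
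$$
Let $\mu_n\in(0,1)$ solve $1-\mu_n^2=\gamma_n\mu_n$, so that $\mu_n<1/\gamma_n$. Direct substitution shows that
$$
\xi(t)=e^{-\mu_nt}\begin{pmatrix}1\\-\mu_n\end{pmatrix},\qquad\eta(t)=\frac{\mu_n}{(1+\mu_n)^2}\,\xi(t),\qquad v(t)=\frac{(1-\mu_n)^2}{\gamma_n}e^{-\mu_nt}
$$
is a solution. It decays, so it is optimal in infinite horizon. For a controllable and observable system of finite dimension, the finite-horizon optimal controls converge locally uniformly to the infinite-horizon one \cite{KS}.

Take $x_0=(e^{-n}(1,-\mu_n))_{n\ge1}$, which belongs to every $\cD(A^m)$. Suppose that the estimate in the statement holds. Keeping only the $n$-th component and letting $T\to\infty$, we find $e^{-\mu_nt}\le c_ne^{-\lambda t}$ for all $t\ge1$. Thus $\lambda\le\mu_n$ for all $n$, which is impossible because $\mu_n\to0$. \qed

\subsection{A system in which neither operator is admissible}

Consider the Schr\"odinger equation
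$$
\partial_tx=i\partial_\theta^2x\ \text{ for }\theta\in(0,1),\qquad x(t,0)=u(t),\quad x(t,1)=0,\qquad w(t)=\partial_\theta x(t,1),
$$
with $\mH=L^2(0,1)$ and $\mU=\mY=\mathbb C$. In this subsection, primes denote derivatives in $\theta$. Integration by parts gives
\begin{align*}
\cG&=\{(x,ix'',(x(0),x'(1))):\ x\in H^2(0,1),\ x(1)=0\},\\
\cG_*&=\{(y,-iy'',(iy'(0),iy(1))):\ y\in H^2(0,1),\ y(0)=0\}.
\end{align*}
The eigenfunctions $\sin(\pi n\theta)$ show that neither $B$ nor $C$ is admissible. With $\zeta^2=is$, the transfer function is $G(s)=-\zeta/\sin\zeta$. It is unbounded on every line $\Re s=\sigma>0$, so no other choice of state space makes the system well-posed.

We check \eqref{H1}. The equation $sx-ix''=f$ reads $x''+\zeta^2x=if$, and $\Re s=\Im(\zeta^2)$.

If $|\Im\zeta|\le1$, we solve the Cauchy problem from $\theta=1$. Its kernel $\sin(\zeta\theta)/\zeta$ is bounded by $c/(1+|\zeta|)$ for $|\theta|\le1$. Hence $|x|\le c(|w|+|f|)/(1+|\zeta|)$. This suffices because $\Re s\le2|\zeta|$.

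If $|\Im\zeta|>1$, the function $x_1=u\sin(\zeta(1-\theta))/\sin\zeta$ satisfies $|x_1|\le c|u|$. The difference $x-x_1$ solves the same equation as $x$, with zero Dirichlet data. Since $|\zeta^2-\pi^2n^2|\ge\max\{1,\Re s\}$ for all $n$, we have $|x-x_1|\le2|f|/(1+\Re s)$.

This proves \eqref{H1}. The substitution $x(\theta)=\overline{y(1-\theta)}$, with $s$ replaced by $\bar s$, turns \eqref{H2} into \eqref{H1}. Theorem \ref{thm-main} therefore applies, in particular to every $x_0\in H^2\cap H^1_0(0,1)$.

\subsection{Dirichlet control of the Schr\"odinger equation in $L^2$}

Let $\Omega\subset\R^n$ be a smooth bounded domain with outer normal $\nu$. Let $\Gamma\subset\partial\Omega$ be open and contain $\{\theta\in\partial\Omega:\theta\cdot\nu>0\}$. Consider $\partial_tx=i\Delta x$ with $x=u\mathbf 1_\Gamma$ on $\partial\Omega$, and take $\mH=\mY=L^2(\Omega)$, $\mU=L^2(\Gamma)$ and $C=\mathrm{id}$. Then $|B^*y|=\|\partial_\nu y\|_{L^2(\Gamma)}$.

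For $y\in H^2\cap H_0^1(\Omega)$ and $\omega\in\R$, Rellich's identity reads
$$
2\int_\Omega|\nabla y|^2=\int_{\partial\Omega}(\theta\cdot\nu)|\partial_\nu y|^2-\Re\int_\Omega(\Delta y+\omega y)(2\theta\cdot\nabla\bar y+n\bar y).
$$
Together with Poincar\'e's inequality, it gives \eqref{Hautus} on $i\R$. Since $A$ is skew-adjoint, \eqref{Hautus} then holds for $\Re s\ge0$. Inequality \eqref{Ros} is trivial. Thus Theorem \ref{thm-main} applies to every $x_0\in L^2(\Omega)$. The same identity shows that $B^*$ is unbounded on the normalized eigenfunctions, so $B$ is not admissible.

\appendix

\section{Proof of Proposition \ref{pro-opt}}\label{sec-app}

A \emph{test trajectory} is the smooth trajectory without source that vanishes for $t\le0$ and is generated by some $u\in C_c^\infty((0,\infty);\mU)$. A \emph{dual test trajectory} is the smooth dual trajectory without source that vanishes for $t\ge T$ and is generated by some $v\in C_c^\infty((-\infty,T);\mY)$.

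\begin{lemma}\label{lem-ann}
Let $f\in L^2((0,T);\mH)$ and $p_0,q_0\in L^2((0,T);\mW)$, all extended by zero.
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item Suppose that $\int\la p_0,q\ra=\int\la f,y\ra$ for all dual test trajectories $(y,q)$. Then $p_0$ is the signal of a trajectory on $(-\infty,T)$ with source $f$ that vanishes for $t<0$.
\item Suppose that $\int\la p,q_0\ra=0$ for all test trajectories $(x,p)$. Then $q_0$ is the signal of a dual trajectory on $(0,\infty)$ without source that vanishes for $t>T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $p_0=(u,w)$, and let $x$ solve $x'=Ax+Bu+f$ with $x=0$ for $t\le0$. Let $\rho\in C_c^\infty((0,\infty))$ be real. By \eqref{reg}, $(\rho*x,\rho*u)$ is smooth with values in $Z$. Set $w^\rho=\cC(\rho*x,\rho*u)$.

For a dual test trajectory $(y,q)$, integrating \eqref{green} over $\R$ gives
$$
\int\la(\rho*u,w^\rho),q\ra=\int\la\rho*f,y\ra .
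$$
The pair $(\check\rho*y,\check\rho*q)$ is also a dual test trajectory, so the hypothesis gives $\int\la\rho*p_0,q\ra=\int\la\rho*f,y\ra$. The second component $v$ of $q$ is arbitrary, and therefore $w^\rho=\rho*w$ on $(-\infty,T)$. Every real $\varphi\in C_c^\infty((-\infty,T))$ has the form $\rho(t-\cdot)$ for such a $\rho$ and some $t<T$. Hence \eqref{traj} holds.

(ii) The proof is the same, with the two nodes exchanged and time reversed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro-opt}]
We first show that some trajectory on $(0,T)$ starts from $x_0$. For a bounded observation, take $u=0$. Otherwise, choose a trajectory $(x^0,p^0)$ on $(0,2)$ starting from $x_0$, with $x^0\in L^2((0,2);\mH)$. Then $(\chi_0x^0,\chi_0p^0)$ is a trajectory on $\R$ with source $x_0\delta_0+f$, where $f=\chi_0'x^0$ is supported in $[1,2]$.

By Lemma \ref{lem-obs}, every dual test trajectory satisfies $|\int\la f,y\ra|\le c\|f\|_{(1,2)}\|q\|_{(0,T)}$. The Hahn--Banach and Riesz theorems give $p_0\in L^2((0,T);\mW)$ such that $\int\la p_0,q\ra=\int\la f,y\ra$ for all of them. Lemma \ref{lem-ann}(i) then provides a trajectory with source $f$ that vanishes for $t<0$. Subtracting it from $(\chi_0x^0,\chi_0p^0)$ gives a trajectory starting from $x_0$.

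Let $\mathcal V$ be the space of signals of the trajectories on $(0,T)$ that start from $0$. It is closed in $L^2((0,T);\mW)$, by Duhamel's formula and because \eqref{traj} passes to limits. The signals of the trajectories starting from $x_0$ form a translate of $\mathcal V$. This translate contains a unique point $p$ closest to $d$, characterized by $p-d\perp\mathcal V$. Hence $p$ is linear in $(x_0,d)$.

Finally, Lemma \ref{lem-ann}(ii) applies to $q_0=p-d$ and yields $y$. Both $x$ and $y$ are determined by Duhamel's formula, so they are unique and linear in $(x_0,d)$.
\end{proof}

\end{document}
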